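# A Square-Root Law for Fourier Phase Reconstruction and Phase-Dithered 1-bit Radar

Claude

*Autonomous unpublished manuscript*

**Abstract**—A 1-bit radar with a multiplicative dither measures the phase of the Fourier transform of the scene. This phase determines a generic scene up to scale, and we ask how stably it does so. We consider $n$ contiguous range bins at a known position, with i.i.d. complex Gaussian reflectivities, observed at $N$ equispaced frequencies, where $2n\le N=O(n)$. All rates below hold up to logarithmic factors. For phases measured at noise level $\epsilon$, the best achievable error is $\min(\sqrt\epsilon,\sqrt n\,\epsilon)$. Reconstruction is therefore stable at every length, but long scenes keep only half of the signal-to-noise ratio in dB. For $m$ noiseless phase-dithered 1-bit samples, the best error is $\min(\sqrt{n/m},\,n^{3/2}/m)$. A single-tone dither attains it, and no non-adaptive dither does better. The worst estimate consistent with the bits has error $\min(1,n^2/m)$, and this last lower bound holds for arbitrary sampling times. For Gaussian matrices, the three rates are $\epsilon$, $n/m$ and $n/m$.

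## I. Introduction

One-bit converters reduce the cost and data rate of a radar, but they need a dither. An additive dither must be matched to an unknown dynamic range. Feuillen, Vandendorpe and Jacques [1] avoid this requirement in FMCW radar by dithering the phase. Their receiver discards all amplitudes, so its accuracy depends on how well a complex scene can be recovered from an *approximate* Fourier phase. This paper answers that question for extended Rayleigh targets.

**Phase Dithering.** The analysis in [1] shows that back-projection from the bits approaches back-projection from Phase-Only (PO) data. It leaves open the recovery from PO Fourier data and the effect of noise. It also exhibits scenes with identical phases, and argues that randomness makes them irrelevant. Simulations with ten scattered targets suggest that enforcing consistency gives an error $O(1/m)$, and that a single tone is as good as a random dither.

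**Reconstruction from Fourier Phase.** Hayes, Lim and Oppenheim [2] showed that the Fourier phase determines a finite sequence up to scale, unless its $z$-transform has zeros on the unit circle or in reciprocal pairs; see also [3]. Logan [4] proved a related theorem for zero crossings of band-pass signals. These are uniqueness results. Espy and Lim [5] studied the sensitivity to noise experimentally. We know of no earlier determination of the error as a function of the noise level and the length.

**Gaussian Measurements.** For Gaussian matrices, PO recovery has an error linear in the noise [6], [7]. Every estimate consistent with $m$ bits has error $n/m$ up to logarithms [8], a rate also reached by iterative thresholding [9]. We show that these rates do not carry over to Fourier measurements, even for random scenes.

**Contributions.** For a Gaussian scene in a known range gate of $n$ bins, with $2n\le N=O(n)$, we prove the right-hand column below. Upper and lower bounds match up to logarithmic factors.

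| Data and decoder | Gaussian matrix | Fourier matrix |
|---|---|---|
| PO with noise $\epsilon$, best decoder | $\epsilon$ | $\min(\sqrt\epsilon,\ \sqrt n\,\epsilon)$ |
| Noiseless 1-bit, best decoder | $n/m$ | $\min(\sqrt{n/m},\ n^{3/2}/m)$ |
| Noiseless 1-bit, worst consistent estimate | $n/m$ | $\min(1,\ n^2/m)$ |

Thus $n\,\mathrm{polylog}(n)$ bits give a vanishing error, but the $1/m$ decay starts only near $m=n^2$.

Several ingredients are borrowed. The cross product $W$ used below underlies the uniqueness arguments of [2], [4]. Posterior sampling has served as a decoder in [10], [11]. Zeros of random polynomials near the unit circle were studied in [12], and Theorem 1 uses the two-point method of Le Cam and Assouad.

**Structure.** Secs. II–IV give the notations and models. Sec. V states the lower bounds and Sec. VI the matching guarantees. Sec. VII concludes. The proofs are in the appendices.

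## II. Notations

We write $\mathrm{sign}_{\mathbb C}(z)=z/|z|$ and $\mathcal Q(z)=\mathrm{sign}(\Re z)+\mathrm i\,\mathrm{sign}(\Im z)$. Since scale is lost, errors are measured by
$$\mathrm{err}(\boldsymbol x,\hat{\boldsymbol x})=\big\|\boldsymbol x/\|\boldsymbol x\|_2-\hat{\boldsymbol x}/\|\hat{\boldsymbol x}\|_2\big\|_2 .$$
For an entire function, $f^\sharp(z)=\overline{f(\bar z)}$. The distance on $\mathbb R/n\mathbb Z$ is $d(\cdot,\cdot)$, and $\mathrm dA$ is area measure. Positive constants $c,C$ may change from line to line. They depend only on the parameters $\kappa$ and $\eta\in(0,1)$ below, where these occur.

## III. FMCW Radar Signal Model

The scene occupies $n\ge2$ consecutive range bins at a known position. Its reflectivities $x_0,\dots,x_{n-1}$ are i.i.d. $\mathcal{CN}(0,1)$. Up to a known phase factor, the demodulated signal is
$$f(t)=\frac1{\sqrt n}\sum_{k=0}^{n-1}x_k\,e^{2\pi\mathrm i\varphi_kt},\qquad \varphi_k=\frac{k-(n-1)/2}{n}.\tag{1}$$
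Let $\mathcal T$ be the space of functions of this form. A chirp is sampled at $t_j=jn/N$, $0\le j<N$, which gives the $N$-point DFT of the scene. Except in Theorem 2, we assume
$$2n\le N\le\kappa n.\tag{2}$$
The left inequality is essentially necessary, since a direction has $2n-1$ real parameters. We write $f_j=f(t_j)$ and $\|f\|_N^2=N^{-1}\sum_j|f_j|^2$. By Parseval's identity, $\|f\|_N^2=\|\boldsymbol x\|_2^2/n$.

## IV. Multiplicative Phase Dithering and Phase-Only Acquisition

### A. Dithered 1-bit Acquisition

As in [1], the radar repeats the chirp $G$ times and records the $m=GN$ values
$$\mathcal Q(\xi_{j,r}f_j),\qquad 0\le j<N,\quad 0\le r<G.\tag{3}$$
The dithers $\xi_{j,r}$ have modulus one, are known, and are independent of $\boldsymbol x$. For each $j$, the bits tell in which of at most $4G$ arcs the phase of $f_j$ lies. A dither has *resolution* $\epsilon$ if no arc is longer than $\epsilon$.

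The single tone $\xi_{j,r}=\exp(2\pi\mathrm i\Delta_f(j+rN)+\mathrm i\chi)$, with $N\Delta_f\equiv1/(4G)\bmod 1$, has resolution $\pi/(2G)$. An i.i.d. uniform dither has resolution $C\log(2m)/G$ with probability at least $1-\eta$, by a union bound on the largest gap.

### B. Noisy Phase-Only Acquisition

Here the radar records
$$\mathrm{sign}_{\mathbb C}(f_j+\epsilon w_j),\qquad 0\le j<N,\tag{4}$$
where $\epsilon$ is known and the $w_j$ are i.i.d. $\mathcal{CN}(0,1)$, independent of $\boldsymbol x$. If the amplitudes were kept, least squares would have an error of order $\epsilon$.

## V. Limitations of Fourier Phase Measurements

Exact ambiguities have probability zero, but a typical scene is close to many of them.

One mechanism is local. About $n\delta$ zeros of $f$ per period lie within $\delta$ of the real axis. Sliding one of them between two sampling times changes nearby amplitudes by a constant factor, while the sampled phases move by only $O(\delta)$.

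**Theorem 1** (Limit for every decoder)**.** *Assume (2). Consider either (3) with any dither and $\epsilon=1/G$, or (4) with $0<\epsilon\le1$. Every estimator $\hat{\boldsymbol x}$ satisfies*
$$\mathbb P\big[\mathrm{err}(\boldsymbol x,\hat{\boldsymbol x})\ge c\min(\sqrt\epsilon,\sqrt n\,\epsilon)\big]\ge c,$$
*where $c>0$ depends only on $\kappa$.*

*Proof.* See App. B. □

A second mechanism is global. One can multiply $f$ by a slowly varying gain, and stay in $\mathcal T$, while moving the phase by only about $1/n$. Denser sampling does not remove this drift.

**Theorem 2** (Limit for consistency)**.** *Fix any $m$ real sampling times $t_j$ and any dithers $\xi_j$ of modulus one. Let $\ell=5+\log(nm)$. With probability at least $1-\eta$, there is a scene $\boldsymbol x'$ that produces the same values $\mathcal Q(\xi_jf(t_j))$ as $\boldsymbol x$ and satisfies*
$$\mathrm{err}(\boldsymbol x,\boldsymbol x')\ge c\,\ell^{-6}\min(1,n^2/m),$$
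*where $c>0$ depends only on $\eta$.*

*Proof.* See App. C. □

Theorem 2 limits what consistency alone can guarantee. It does not say that a particular consistent algorithm fails.

## VI. Reconstruction Guarantee

**Definition** (Posterior decoder)**.** The posterior decoder draws $\hat{\boldsymbol x}$ from the conditional law of $\boldsymbol x$ given the data.

For (3), this law is a Gaussian restricted to the convex cone of consistent scenes. For (4), sample $j$ with observed value $\omega_j$ has likelihood proportional to $\int_0^\infty r\,e^{-|r\omega_j-f_j|^2/\epsilon^2}\mathrm dr$, which is log-concave in $f_j$ by Prékopa's theorem. General log-concave samplers [13] therefore apply in both cases. We do not analyse their running time.

**Theorem 3** (Stable recovery)**.** *Assume (2). Consider either (3) with a fixed dither of resolution $\epsilon$, or (4). Let $0<\epsilon\le2$ and $\ell=5+\log(n/\epsilon)$.*

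*(a) The posterior decoder satisfies $\frac1n\mathbb E\|\hat{\boldsymbol x}-\boldsymbol x\|_2^2\le C\ell^{10}(\epsilon+1/n)$. With probability at least $1-\eta$,*
$$\mathrm{err}(\boldsymbol x,\hat{\boldsymbol x})\le C\ell^{9}\min(\sqrt\epsilon,\sqrt n\,\epsilon).$$

*(b) In model (3), with probability at least $1-\eta$, every nonzero scene $\boldsymbol x'$ with the same bits satisfies $\mathrm{err}(\boldsymbol x,\boldsymbol x')\le C\ell^3n\epsilon$.*

*Proof.* See App. D. □

For the single tone of Sec. IV, $\epsilon\asymp n/m$, and Theorems 1–3 give the table in Sec. I. In particular, this tone is optimal among all dithers in (3), up to logarithms.

The square root comes from a balance. Over a window of length $L$, the phases fix the *variation* of the gain to within about $\epsilon\sqrt L$. The statistics of the scene fix its *mean* to within $1/\sqrt L$. The two errors agree at $L=1/\epsilon$.

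## VII. Conclusions & Discussion

For extended Gaussian targets, a single-tone dither allows accurate reconstruction from nearly linearly many bits, without measuring any amplitude. The price is a square-root dependence on the phase accuracy, which lasts until that accuracy reaches $1/n$.

We have not optimized the logarithms. We do not prove Theorems 1 and 3 uniformly as $N/n\to\infty$. Non-Gaussian scenes, unknown range gates and receiver noise in (3) are also left open.

## Appendix A: Zeros of the Received Signal

All functions in $\mathcal T$ are multiplied by the same sign under $z\mapsto z+n$. Their zeros, products and ratios thus live on the cylinder $\mathbb C/n\mathbb Z$. For a point with imaginary part $y$, put
$$M=e^{2\pi|y|(n-1)/n},\qquad Y=\min(1+|y|,\,n).$$
For $g\in\mathcal T$ and $\alpha\in\mathbb C$, put
$$W_g=gf^\sharp-g^\sharp f,\qquad k_\alpha(t)=\frac\pi n\cot\frac{\pi(t-\alpha)}n .$$
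On the real axis, $W_g=2\mathrm i\,\Im(g\bar f)$.

**Lemma 1** (Inversion)**.** *Almost surely, $g\mapsto W_g$ maps $\mathcal T$ onto the trigonometric polynomials with frequencies $k/n$, $|k|<n$, that satisfy $W^\sharp=-W$. Moreover,*
$$\frac gf=\mathrm{const}+\sum_{f(\alpha)=0}r_\alpha k_\alpha,\qquad r_\alpha=\frac{W_g(\alpha)}{f'(\alpha)f^\sharp(\alpha)}.\tag{5}$$

*Proof.* Almost surely $x_0x_{n-1}\ne0$, and $f$ has $n-1$ simple zeros, none shared with $f^\sharp$. The ratio $g/f$ is bounded as $y\to\pm\infty$ and has residues $g(\alpha)/f'(\alpha)=r_\alpha$. Liouville's theorem gives (5). Hence $W_g=0$ exactly when $g\in\mathbb Rf$. The range has real dimension $2n-1$, which is that of the target space. □

Let $\sigma^2=\mathbb E|f(z)|^2$. We use the Kac–Rice formula [14, Ch. 6]: for measurable $\Psi\ge0$,
$$\mathbb E\sum_{f(\alpha)=0}\Psi(\alpha,f)=\int\frac{\mathbb E\big[|f'(z)|^2\,\Psi(z,f)\mid f(z)=0\big]}{\pi\sigma^2}\,\mathrm dA(z).\tag{6}$$

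**Lemma 2** (Size of the residues)**.** *The zeros of $f$ have intensity at most $C$. The random measure*
$$\nu=\sum_{f(\alpha)=0}\frac{M}{|f'(\alpha)f^\sharp(\alpha)|}\,\delta_\alpha$$
*has intensity at most $C(1+1/|y|)$.*

*Proof.* We have $\sigma^2=\frac Mn\sum_{k<n}e^{-4\pi k|y|/n}\asymp M/Y$. Also $\sigma^2=\frac1n\sum_k\cosh(4\pi\varphi_ky)\ge1+cy^2$. By symmetry, take $y>0$.

When $f(z)=0$, the derivative $f'(z)$ equals $f'(z)-2\pi\mathrm i\varphi_0f(z)$. Its conditional variance is therefore at most
$$\frac Mn\sum_{k<n}\Big(\frac{2\pi k}n\Big)^2e^{-4\pi ky/n}\le\frac{C\sigma^2}{Y^2}.$$
With (6), this proves the first claim.

The variables $f(z)$ and $f(\bar z)$ have variance $\sigma^2$ and covariance $1$. Hence $f^\sharp(z)$ has conditional variance $\sigma^2-\sigma^{-2}\ge c\sigma^2\min(1,y^2)$. Hölder's inequality with exponents $3$ and $3/2$ gives
$$\mathbb E\big[|f'(z)|/|f^\sharp(z)|\ \big|\ f(z)=0\big]\le\frac C{Y\min(1,|y|)}.$$
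Multiplying by $M/(\pi\sigma^2)\le CY$ proves the second claim. □

## Appendix B: Proof of Theorem 1

We condition on the dither. Let $h=n/N$. For small constants $c_2\le c_1\le 1/(8\kappa)$, set
$$\delta=c_1\max(\epsilon,1/n),\qquad\tau=c_2\,\epsilon/\max(\epsilon,1/n).$$
Let $B_j$ be the box $|\Re z-t_j-h/2|\le2c_1$, $|\Im z|\le\delta$. Let $B_j'$ be the concentric box of half the width. Let $I_j$ indicate that $f$ has a zero in $B_j$.

If $|\Im z|,|\Im z'|\le1$ and $s=d(\Re z,\Re z')\ge h/4$, then
$$\mathrm{Var}\big(f(z')\mid f(z)\big)\ge c,\qquad\mathrm{Var}\big(f'(z)\mid f(z)\big)\ge c.\tag{7}$$
Indeed, Lagrange's identity bounds the two Gram determinants below by constant multiples of $n^{-2}\sum_{k,l}|e^{2\pi\mathrm i(k-l)s/n}-1|^2$ and $n^{-2}\sum_{k,l}(\varphi_k-\varphi_l)^2$.

**Step 1: moving a zero barely changes the prior.** Let $s_\alpha(t)=\frac n\pi\sin\frac{\pi(t-\alpha)}n$. Let $\gamma_\alpha$ be the law of $P=f/s_\alpha$ given $f(\alpha)=0$. It is a Gaussian law on an $(n-1)$-dimensional space that does not depend on $\alpha$, with density proportional to $\exp(-\int_0^n|s_\alpha P|^2)$.

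In the Fourier coefficients of $P$, its precision matrix is tridiagonal Toeplitz. The eigenvalues are proportional to $b-\cos(\pi k/n)$, $1\le k<n$, where $b=\cosh(2\pi\Im\alpha/n)\ge1$. Averaging the matrices for $\alpha$ and $\alpha+\tau$ multiplies the modulus of the off-diagonal entries by $\cos(\pi\tau/n)$. The Hellinger affinity of the two laws is therefore
$$\prod_{k=1}^{n-1}\frac{b-\cos(\pi k/n)}{b-\cos(\pi\tau/n)\cos(\pi k/n)}\ge\exp\Big(-\sum_k\frac{1-\cos(\pi\tau/n)}{1-\cos(\pi k/n)}\Big)\ge e^{-C\tau^2}.$$
So $\gamma_\alpha$ and $\gamma_{\alpha+\tau}$ are within $C\tau$ in total variation.

**Step 2: it barely changes the data.** For $\alpha\in B_j'$, compare $f=s_\alpha P$ with $g=s_{\alpha+\tau}P$. Their ratio is
$$R(t)=\cos\frac{\pi\tau}n-\sin\frac{\pi\tau}n\,\cot\frac{\pi(t-\alpha)}n.$$
With $D_i=d(t_i,\Re\alpha)\ge h/4$, this gives
$$|R(t_i)-1|\le C\tau/D_i,\qquad|\arg R(t_i)|\le C\tau\delta/D_i^2.\tag{8}$$
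Let $T(P)$ be the total variation distance between the laws of the data under $f$ and under $g$. We claim that
$$\int T\,\mathrm d\gamma_\alpha\le C(\tau+\tau\delta/\epsilon)\le Cc_2.\tag{9}$$

In model (3), the phase of $f_i$ is uniform under $\gamma_\alpha$. The bits at $t_i$ thus differ with probability at most $4G|\arg R(t_i)|/2\pi$. Summing over $i$ gives (9).

In model (4), the sample produced by $g$ is also the phase of $f_ie^{\mathrm i\arg R(t_i)}+\epsilon w_i/|R(t_i)|$. The Kullback–Leibler divergence of this Gaussian from $f_i+\epsilon w_i$ is at most
$$|f_i|^2|\arg R(t_i)|^2/\epsilon^2+C|R(t_i)-1|^2 .$$
Sum over $i$ using (8), then apply Pinsker's and Jensen's inequalities.

**Step 3: it changes the scene.** Call $P$ *good* if
$$|P|\ge c_0\text{ on }B_j,\qquad |f_j|,|f_{j+1}|\ge c_0,\qquad\|f\|_N\le1/c_0.$$
Here $P(\alpha)=f'(\alpha)$, and Cauchy's estimate on $|z-\alpha|=1$ gives $\mathbb E\sup_{B_j}|P'|\le C$. By (7), choosing first $c_0$ and then $c_1$ small ensures $\gamma_\alpha(\text{good})\ge0.9$.

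The zero moves away from $t_j$ and towards $t_{j+1}$, so $|R(t_j)|\ge1+c\tau$ and $|R(t_{j+1})|\le1-c\tau$. No rescaling removes both changes. For good $P$, the functions $f/\|f\|_N$ and $g/\|g\|_N$ therefore differ by at least $c\tau$ at one of these two samples.

Let $\hat u$ be the signal of $\hat{\boldsymbol x}$, scaled so that $\|\hat u\|_N=1$, and put
$$e_j(f)=\sum_{i\in\{j,j+1\}}\big|\hat u_i-f_i/\|f\|_N\big|^2.$$
If $P$ is good and $f$ and $g$ give the same data, then $e_j(f)+e_j(g)\ge c\tau^2$.

**Step 4: summing over the boxes.** Define a measure $\mu_j$ on triples $(\alpha,P,\text{data})$ as follows:

- $\alpha$ is distributed as $c\,\mathrm dA$ on $B_j'$;
- $P$ is distributed as $\min(\gamma_\alpha,\gamma_{\alpha+\tau})$, restricted to good $P$;
- the data are distributed as the minimum of their two conditional laws.

For small $c_2$, Steps 1–3 show that $\mu_j$ has mass at least $c\delta$.

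For good $P$, each of $f$ and $g$ has exactly one zero in $B_j$, with derivative at least $c_0$ in modulus. By (6), both the $(f,\text{data})$ and the $(g,\text{data})$ marginals of $\mu_j$ are dominated by the true joint law restricted to $\{I_j=1\}$. Hence
$$\mathbb E\sum_jI_j\min(e_j,\tau^2)\ge c_3\,n\delta\tau^2.\tag{10}$$

Let $S=\sum_jI_j$. Lemma 2 gives $\mathbb EI_j\le C\delta$. The two-point version of (6), together with (7), gives $\mathbb EI_iI_j\le C\delta^2$ for $i\ne j$. Since $n\delta\ge c_1$, we get $\mathbb ES^2\le C(n\delta)^2$.

Let $F$ be the event $\sum_je_j\ge c_3n\delta\tau^2/2$. By (10),
$$c_3n\delta/2\le\mathbb E[S1_F]\le Cn\delta\,\mathbb P(F)^{1/2}.$$
Thus $\mathbb P(F)\ge c$. Since $\sum_je_j=2N\,\mathrm{err}^2$, on $F$ we have $\mathrm{err}^2\ge c\delta\tau^2\ge c\min(\epsilon,n\epsilon^2)$. □

## Appendix C: Proof of Theorem 2

We prescribe a small $W$ that nearly vanishes wherever the bits are sensitive, and then invert it. We use a bounded number of events. Each has probability as close to one as needed, by Markov's inequality or Gaussian tails.

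**Step 1: the sensitive points.** Let $R=C_1\ell$, $b=c_1/\ell$ and $\tau=c_1n/(m\ell^2)$, with $C_1$ large and then $c_1$ small. Put
$$s_j=\min\big(|\Re(\xi_jf_j)|,|\Im(\xi_jf_j)|\big).$$
Since $|f_j|^2$ is exponential and the phase is uniform and independent of it,
$$\mathbb P\big[|f_j|s_j\le u\big]\le Cu\log(2+1/u).$$

Let $Z$ consist of the times $t_j$ with $|f_j|s_j\le\tau$, the zeros of $f$ with $|\Im\alpha|\le b$, and the conjugates of these zeros. By the last bound and Lemma 2, we may assume that:

- $|Z|\le n/(4R)$;
- $|f_j|s_j\ge c/m^2$ for all $j$;
- no zero has $|\Im\alpha|<c/n$.

**Step 2: the choice of $W$.** Write $\zeta(z)=e^{2\pi\mathrm iz/n}$ and $\rho=e^{R/n}$. The Blaschke product
$$\Theta(\zeta)=\prod_{z\in Z}\frac{\rho\,(\zeta-\zeta(z))}{\rho^2-\overline{\zeta(z)}\,\zeta}$$
is bounded by $1$ on $|\zeta|\le\rho$. It satisfies $|\Theta(0)|\ge e^{-|Z|(R+1)/n}\ge1/2$.

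Its Taylor coefficients are bounded by $\rho^{-k}$. Its Taylor polynomial $\Theta_0$ of degree $n-1$ is therefore within $Cne^{-R}$ of $\Theta$ on $|\zeta|\le e^{1/n}$. Put $F=\zeta^{1-n}\Theta_0(\zeta)/n$ and $W=F-F^\sharp$. Then
$$|W|\le4M/n\ \text{ everywhere},\qquad|W|\le Ce^{-R}\ \text{ on }Z.\tag{11}$$
By Lemma 1, $W=W_v$ for some $v\in\mathcal T$. Let $H=v/f$.

**Step 3: $H$ has small variation.** The total variation of $k_\alpha$ over a real period is $2\pi^2/(n\sinh(2\pi|y|/n))$. By (5), (11) and Lemma 2, the zeros with $|y|>b$ contribute to the variation of $H$, in expectation, at most
$$C\int_b^\infty\frac{1+1/y}{n\sinh(2\pi y/n)}\,\mathrm dy\le C(1/b+\log n).$$
Those with $c/n\le|y|\le b$ contribute at most $Cn^2e^{-R}$. We may thus assume that $H$ has total variation $V\le C\ell$.

Adding a real multiple of $f$ to $v$, we arrange that $\Re H(0)=0$. We may also assume $|\Im H(0)|=|W(0)|/(2|f(0)|^2)\le C$. Hence $|H|\le C\ell$ on the real axis.

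**Step 4: consistency.** Let $g=(1+\lambda H)f\in\mathcal T$, with $\lambda=c\min(1/\ell,n\tau)$, so that $\lambda|H|\le1/2$. The signs of the real and imaginary parts of $\xi_jg_j$ and $\xi_jf_j$ agree whenever $\lambda|\Im H(t_j)||f_j|<s_j/2$. This condition reads
$$\lambda|W(t_j)|<|f_j|s_j .$$
Outside $Z$ it follows from the first bound in (11). On $Z$ it follows from the second. So the coefficient vector $\boldsymbol x'$ of $g$ is consistent.

**Step 5: $v$ is far from $\mathbb Rf$.** Fix any real $a$, and let $u_0,\dots,u_{n-1}$ be the coefficients of $v-af$. The lowest frequency in $W_{v-af}=W$ gives
$$u_0\bar x_{n-1}-\bar u_{n-1}x_0=\Theta(0).$$
We may assume $|x_0|,|x_{n-1}|\le C$, so $|u_0|\ge c$ or $|u_{n-1}|\ge c$. The two cases are symmetric, and we treat the first. We have
$$u_0=\frac1n\int_0^n(H-a)\sum_kx_k\zeta(t)^k\,\mathrm dt .$$

Let $K=\lceil C_2\ell^3\rceil$. By Gaussian tails on a grid and Bernstein's inequality for polynomials, we may assume that on the unit circle
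$$\Big|\sum_{k\le K}x_k\zeta^k\Big|\le C\sqrt{K\ell},\qquad\Big|\sum_{k>K}\frac{x_k\zeta^k}k\Big|\le C\sqrt{\ell/K}.$$
Integrate the terms $k>K$ by parts. With norms taken for $\mathrm dt/n$, we obtain
$$c\le C\sqrt{K\ell}\,\|H-a\|_1+CV\sqrt{\ell/K}.$$
For large $C_2$, this yields $\|H-a\|_1\ge c\ell^{-2}$.

Let $\beta=c_2\ell^{-3/2}$. We may assume that $\{|f|<\beta\}$ has relative measure at most $C\beta^2$. Since $|H-a|\le\|H-a\|_1+V$,
$$\|H-a\|_1\le\beta^{-1}\|v-af\|_2+C\beta^2\big(\|H-a\|_1+V\big).$$
For small $c_2$, it follows that $\|v-af\|_2\ge c\ell^{-7/2}$ for every real $a$.

Finally, we may assume $\|g\|_2\le2\|f\|_2\le C$. Then
$$\mathrm{err}(\boldsymbol x,\boldsymbol x')\ge\lambda\min_a\frac{\|v-af\|_2}{\|g\|_2}\ge c\,\ell^{-6}\min(1,n^2/m).\qquad\square$$

## Appendix D: Proof of Theorem 3

We may assume $\epsilon\ell\le c$ for a small $c$, since otherwise the bounds are trivial. Put $y_0=e^{-3\ell}$, and let $\nu_0$ be the restriction of $\nu$ to $|y|\ge y_0$. By Lemma 2, $\nu=\nu_0$ except with probability $Ce^{-2\ell}$.

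We first prove two lemmas. Write $K_{ij}(\alpha)=|k_\alpha(t_i)-k_\alpha(t_j)|$.

**Lemma 3** (Kernel bounds)**.** *If $1\le L\le N$ and $d(t_i,t_j)\le L$, then*
$$\mathbb E\int\frac{K_{ij}}{\sqrt Y}\,\mathrm d\nu_0\le C\ell^2\sqrt L,\qquad\mathbb E\int K_{ij}\Big(1+\frac{d(\Re\alpha,t_i)}Y\Big)\mathrm d\nu_0\le C\ell^2L .$$
*Moreover, $X=\int\big(\frac1N\sum_jK_{0j}^2\big)^{1/2}Y^{-1/2}\,\mathrm d\nu_0$ satisfies $\mathbb EX\le C\ell^2\sqrt n$.*

*Proof.* Let $\alpha=a+\mathrm iy$ and $\rho_i=|y|+d(a,t_i)$. For $y_0\le|y|\le n$, the cotangent subtraction formula gives
$$K_{ij}\le C\min\big(\rho_i^{-1}+\rho_j^{-1},\ L/(\rho_i\rho_j)\big).$$
Also, $(\frac1N\sum_j\rho_j^{-2})^{1/2}$ is at most $C(n|y|)^{-1/2}$ when $|y|\ge1$, and at most $C/(\sqrt n\min_j\rho_j)$ when $|y|\le1$. Integrating in $a$ over a period,
$$\int K_{ij}\,\mathrm da\le C\min\Big(\ell,\frac L{|y|}\Big),\qquad\int K_{ij}\,d(a,t_i)\,\mathrm da\le CL\ell,$$
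$$\int\Big(\frac1N\sum_jK_{0j}^2\Big)^{1/2}\mathrm da\le C\ell\sqrt{n/Y}.$$
Insert the powers of $Y$ and integrate against $(1+1/|y|)\,\mathrm dy$, using Lemma 2. This gives the three bounds on the region $|y|\le n$.

For $|y|>n$, we have $K_{ij}\le Cd(t_i,t_j)n^{-2}e^{-2\pi|y|/n}$. This region contributes at most $CL/\sqrt n$, $CL$ and $C\sqrt n$, respectively. □

**Lemma 4** (Concentration)**.** *Let $U_j$ be real centred functions of $(f_j,w_j)$ with $\mathbb Ee^{|U_j|/C}\le2$. For fixed $\boldsymbol b\in\mathbb C^N$ and $u\ge1$,*
$$\mathbb P\Big[\Big|\sum_jb_jU_j\Big|>Cu\|\boldsymbol b\|_2\Big]\le4e^{-u}.$$

*Proof.* The orthogonal projections $\Pi_j$ onto the complex lines spanned by the Fourier rows satisfy $\sum_j\frac nN\Pi_j=I$. The geometric Brascamp–Lieb inequality [15], written for Gaussian measure, then gives
$$\mathbb E\prod_j\psi_j(f_j)^{n/N}\le\prod_j\big(\mathbb E\psi_j(f_j)\big)^{n/N}\qquad\text{for all }\psi_j\ge0.$$
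Take $\boldsymbol b$ real and $\psi_j=\mathbb E[e^{sb_jU_j}\mid f_j]^{N/n}$. By Jensen's inequality,
$$\mathbb Ee^{s\sum b_jU_j}\le\prod_j\big(\mathbb Ee^{(N/n)sb_jU_j}\big)^{n/N}\le e^{Cs^2\|\boldsymbol b\|_2^2}$$
for $|s|\le c/\|\boldsymbol b\|_2$. Apply Markov's inequality to the real and imaginary parts. □

**Step 1: cancellation in $W$.** In model (3), let $\omega_j$ be the midpoint of the observed arc. In model (4), let it be the observed value. Write $f_j\bar\omega_j=p_j+\mathrm iq_j$. Then
$$\big|f_j\bar\omega_j-|f_j|\big|\le\epsilon|f_j|\ \text{ in (3)},\qquad\big|f_j\bar\omega_j-|f_j|\big|\le2\epsilon|w_j|\ \text{ in (4)}.$$
Moreover, $\mathbb E\,p_jq_j=0$. In (3), this holds because the phase is uniform within its arc and independent of $|f_j|$. In (4), it holds by reflecting $w_j$ about the line through $f_j$.

Let $g$ be the signal of the posterior sample. The pairs $(g,\text{data})$ and $(f,\text{data})$ have the same law. Write $g_j\bar\omega_j=\tilde p_j+\mathrm i\tilde q_j$, $W=W_g$ and $e_j=|f_j-g_j|$. The key identity is
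$$\frac{W(t_j)}{2\mathrm i}=\tilde p_j\tilde q_j-p_jq_j-(\tilde p_j-p_j)(q_j+\tilde q_j).\tag{12}$$
The first two terms are centred, and the third is proportional to the error itself.

Since $N\ge2n-1$, we have $W(z)=\sum_jW(t_j)D_j(z)$, where
$$D_j(z)=\frac1N\sum_{|k|<n}e^{2\pi\mathrm ik(z-t_j)/n},\qquad|D_j(z)|\le\frac{CM}{Y+d(\Re z,t_j)}.$$
In particular, $\sum_j|D_j(z)|^2\le CM^2/Y$.

Let $\Omega$ be the event on which $\nu=\nu_0$ and the following hold, both for $f$ and for $g$:

1. $|f_j|\le C\sqrt\ell$ and $\big|f_j\bar\omega_j-|f_j|\big|\le C\epsilon\sqrt\ell$ for all $j$.
2. On every set $J$ of cyclically consecutive samples, the mean of $|f_j|$ is within $C\ell/\sqrt{|J|}$ of $\sqrt\pi/2$.
3. $\big|\sum_jp_jq_jD_j(z)\big|\le C\epsilon\ell M/\sqrt Y$ for all $z$.

Gaussian tails and Lemma 4 give $\mathbb P(\Omega^c)\le Ce^{-2\ell}$. For item 3, it suffices by conjugation to take $y\ge0$. With $\zeta=e^{2\pi\mathrm iz/n}$, the sum multiplied by $\zeta^{n-1}$ is a polynomial in $\zeta$. By item 1, its derivative is at most $Cn^2\epsilon\ell$ on the unit disc. A union bound over an $n^{-3}$-net of the disc is therefore enough.

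On $\Omega$, (12) gives
$$|W(z)|\le C\epsilon\ell M\big(Y^{-1/2}+A(z)\big),\qquad A(z)=\sum_j\frac{e_j}{Y+d(\Re z,t_j)}.\tag{13}$$

**Step 2: the error at one sample.** Fix $i$ and put $Z_i=\sum_je_j/(1+d(t_i,t_j))$. The triangle inequality gives
$$A(z)\le\big(1+d(\Re z,t_i)/Y\big)Z_i .$$
Let $J$ consist of $L\le N$ consecutive samples, including $i$, and let $H_j=g_j/f_j$. By (5), (13) and Lemma 3, on $\Omega$,
$$\frac1L\sum_{j\in J}|H_j-H_i|\le C\epsilon\ell\,(X_1+Z_iX_2),$$
where $X_1,X_2\ge0$ satisfy $\mathbb EX_1\le C\ell^2\sqrt L$ and $\mathbb EX_2\le C\ell^2L$.

Now average over $J$ the identity
$$g_j\bar\omega_j-H_if_j\bar\omega_j=(H_j-H_i)f_j\bar\omega_j .$$
By items 1 and 2, the means of $f_j\bar\omega_j$ and $g_j\bar\omega_j$ are within $C(\ell/\sqrt L+\epsilon\sqrt\ell)$ of $\sqrt\pi/2$. If $L\ge C\ell^2$, this bounds $|H_i-1|$. Since $e_i=|H_i-1||f_i|$, we obtain on $\Omega$
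$$e_i\le C\big(\ell^{3/2}L^{-1/2}+\epsilon\ell\big)+C\epsilon\ell^2(X_1+Z_iX_2).\tag{14}$$

**Step 3: closing the estimate.** We control only first moments of $X_1$ and $X_2$, so we adapt the window to the error level. On $\Omega$ we have $e_i\le\lambda_1:=C\sqrt\ell$. Let $\lambda_0=C_2(\ell^{3/2}n^{-1/2}+\epsilon\ell)$. For $\lambda_0\le\lambda\le\lambda_1$, take $L=\lceil C_1\ell^3/\lambda^2\rceil$.

Choose $C_1$ and then $C_2$ large. Then $C\ell^2\le L\le N$, and the first term of (14) is at most $\lambda/2$. For any $B\ge1$, split according to whether $Z_i>B\lambda$. Markov's inequality gives
$$\mathbb P[\Omega,\ e_i>\lambda]\le\frac{\mathbb EZ_i^2}{B^2\lambda^2}+\frac{C\epsilon\ell^4(\sqrt L+B\lambda L)}\lambda\le\frac1{\lambda^2}\Big(\frac{\mathbb EZ_i^2}{B^2}+CB\epsilon\ell^7\Big).$$

Let $\Delta=\mathbb E\|f-g\|_N^2$. Young's convolution inequality gives $\frac1N\sum_i\mathbb EZ_i^2\le C\ell^2\Delta$. Also $\mathbb E[e_i^21_{\Omega^c}]\le Ce^{-\ell}$. Integrating the tail bound against $2\lambda\,\mathrm d\lambda$ and averaging over $i$,
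$$\Delta\le\lambda_0^2+Ce^{-\ell}+C\ell\big(\ell^2\Delta/B^2+B\epsilon\ell^7\big).$$
Take $B$ to be a large multiple of $\ell^{3/2}$. The term containing $\Delta$ on the right is then at most $\Delta/2$, so
$$\Delta\le C\ell^{10}(\epsilon+1/n).\tag{15}$$
This is the first claim of (a).

From now on we use that $\|f\|_N,\|g\|_N\ge c$ with probability as close to one as needed. For $\epsilon\ge1/n$, the second claim of (a) then follows from (15) and Markov's inequality.

**Step 4: the case $\epsilon<1/n$.** Suppose that $\nu=\nu_0$ and $\max_j|f_j|\le C\sqrt\ell$. By (5) and Minkowski's inequality, every $g\in\mathcal T$ satisfies
$$|W_g|\le wM/\sqrt Y\ \text{ everywhere}\quad\Longrightarrow\quad\min_{a\in\mathbb C}\|g-af\|_N\le C\sqrt\ell\,wX.\tag{16}$$
By Lemma 3, we may assume $X\le C\ell^2\sqrt n$.

For the posterior sample, Cauchy–Schwarz gives $A(z)\le CY^{-1/2}(\sum_je_j^2)^{1/2}$. By (15), we may assume $\sum_je_j^2\le C\ell^{10}$. So (13) allows $w=C\epsilon\ell^6$, and $g/\|g\|_N$ is within $C\ell^9\sqrt n\,\epsilon$ of $\mathbb Cf$.

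Item 1 gives $g_j\bar f_j=|g_j||f_j|+O(\epsilon\ell)$. The inner product of $g/\|g\|_N$ and $f/\|f\|_N$ is therefore within $C\epsilon\ell$ of $[0,\infty)$. This fixes the phase of the complex multiple, and gives $\mathrm{err}\le C\ell^9\sqrt n\,\epsilon$.

**Step 5: proof of (b).** Let $g$ be any consistent signal, scaled so that $\|g\|_N=1$. The phases of $g_j$ and $f_j$ differ by at most $\epsilon$, so
$$\sum_j|W_g(t_j)|^2\le4\epsilon^2\sum_j|f_j|^2|g_j|^2\le C\epsilon^2\ell n.$$
By Cauchy–Schwarz and the bound on $\sum_j|D_j|^2$, (16) applies with $w=C\epsilon\sqrt{\ell n}$. Thus $g$ is within $C\ell^3n\epsilon$ of $\mathbb Cf$. Its inner product with $f/\|f\|_N$ is within $\epsilon$ of $[0,\infty)$, so $\mathrm{err}\le C\ell^3n\epsilon$. The events used depend only on $f$, so the bound holds for all consistent $g$ at once. □
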